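# Limits of Asymptotically Lossless Aggregation for Logistic Regression in Data Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Xi, Lin and Chen compress each base cell of a data cube into a vector and a matrix. From these they recover the logistic regression estimate for a union of $K$ cells of $n$ tuples each, with an error of about $1/n$. We determine how far this error can be reduced. We assume a correctly specified model of fixed dimension, with known bounds on the coefficients, the covariates and the conditioning of each base cell. The covariates may vary from cell to cell.

A new compression step, with the same storage and aggregation formula, lowers the error to order $1/(n\sqrt K)+e^{-cn}$. Our main result is that the exponential term cannot be removed. Every scheme that stores $m$ sums and decodes them continuously has worst-case error at least $\exp(-Cm^3n)$ as $K\to\infty$. We also prove a space bound, without continuity, for all deterministic schemes whose aggregation rule is associative and commutative. Such schemes can match the maximum likelihood estimate to first order with $O(\log(nK))$ bits if and only if $\log K=O(n)$.

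**Index Terms**—data cubes, logistic regression, compression, aggregation, lower bounds

## I. INTRODUCTION

Logistic regression is difficult to support in a data cube because the estimate for a union of cells is not determined by the estimates for its parts. Xi, Lin and Chen [17] addressed this by accepting a small loss. Their *asymptotically lossless compression representation* (ALCR) has a fixed size, and its error vanishes as the base cells grow.

A roll-up, however, combines more base cells without making any of them larger. If $K$ cells of $n$ tuples are combined, the sampling error is of order $N^{-1/2}$, where $N=nK$. The compression error need not decrease with $K$ at all.

*Example 1:* Branch $k$ of a retailer offers a discount $x_k\in[1/2,1]$ to $n$ customers. Each accepts with probability $p_k$, where $\operatorname{logit}p_k=\beta x_k$, and $S_k$ of them do so. The counts cannot simply be pooled, because the discounts differ. The local estimates have a bias of order $1/n$, which survives averaging.

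One can do much better with the harmonic numbers $H_j$. A classical identity gives
$$E[H_{S_k}-H_{n-S_k}]=\sum_{j=1}^n\frac{p_k^j-(1-p_k)^j}{j},$$
so $(H_{S_k}-H_{n-S_k})/x_k$ estimates $\beta$ with a bias that is exponentially small in $n$. Could further stored quantities, combined nonlinearly, remove the remaining error? ■

We show that exponentially small bias is attainable for general designs, and that no fixed number of continuously decoded sums improves on its order. Under conditions (A1) and (A2) below, we prove the following.

1. With the storage of the ALCR, the distance to the maximum likelihood estimate (MLE) can be reduced to order $1/(n\sqrt K)+e^{-cn}$ (Theorem 4.1).
2. With any $m$ sums and a continuous decoder, the worst-case limiting distance as $K\to\infty$ is at least $\exp(-Cm^3n)$ (Theorem 5.1).
3. If $\log K/n\to\infty$, a deterministic scheme with an associative and commutative aggregation rule needs $\Omega\big((\log N/n)^{1/3}\log N\big)$ bits to attain error $N^{-\gamma}$, for any fixed $\gamma>0$. If $\log K=O(n)$, then $O(\log N)$ bits give error $o_P(N^{-1/2})$ (Theorems 5.2 and 5.3).

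Section II defines the problem, and Section III collects facts about the MLE. Section IV gives the new scheme and Section V the lower bounds. Section VI discusses related work, and Section VII concludes.

## II. CONCEPTS AND PROBLEM DEFINITION

### A. Cells and conditions

An aggregated cell is a union of base cells $c_k=\{(y_{kj},\mathbf x_{kj}):j\le n\}$, $k=1,\dots,K$, with nonrandom $\mathbf x_{kj}\in\mathbb R^d$. Put $\mu(t)=e^t/(1+e^t)$. An instance is **admissible** if it satisfies two conditions, where $B$ and $\kappa$ are known positive constants.

- **(A1)** The $y_{kj}$ are independent Bernoulli variables with means $\mu(\boldsymbol\beta_0^T\mathbf x_{kj})$, and $\|\boldsymbol\beta_0\|\le B$.
- **(A2)** $\|\mathbf x_{kj}\|\le1$, and $\sum_j\mathbf x_{kj}\mathbf x_{kj}^T\succeq\kappa nI$ for every $k$.

These are the assumptions of [17] with the constants made explicit. We write $\hat{\boldsymbol\beta}$ for the MLE from all $N$ tuples and $\tilde{\boldsymbol\beta}$ for the output of a scheme.

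### B. Classes of aggregation schemes

All schemes in this paper are deterministic.

**Definition 1:** An **additive scheme with $m$ sums** maps each base cell to a vector $\phi(c_k)\in\mathbb R^m$ and returns $\tilde{\boldsymbol\beta}=g(K^{-1}\sum_k\phi(c_k))$. The maps $\phi$ and $g$ may depend on $n$. The decoder $g$ is called **continuous** if it is continuous at every convex combination of the possible expectations $E\phi(c)$.

No regularity is required of $\phi$. Some restriction on $g$ is needed, since one exact real number can encode many counts. The next class counts bits instead.

**Definition 2:** A **path-independent scheme with $b$ bits** has a set $\mathcal M$ of at most $2^b$ summaries and an associative, commutative operation $\oplus$ on $\mathcal M$. It maps each base cell to $\phi(c_k)\in\mathcal M$ and returns $g(\phi(c_1)\oplus\dots\oplus\phi(c_K))$. All of these objects may depend on $n$ and $K$, and $g$ is arbitrary.

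Path independence says that the summary of a cell does not depend on the order of the roll-ups that produced it. It covers finite-precision sums, minima, maxima and top-$k$ lists.

### C. Previous work on logistic regression cubes

The ALCR of [17] consists of the local MLE $\hat{\boldsymbol\beta}_k$ and the local information matrix $A_k$. With $\mathbf b_k=A_k\hat{\boldsymbol\beta}_k$, its aggregation formula is
$$\tilde{\boldsymbol\beta}=\Big(\sum_kA_k\Big)^{-1}\sum_k\mathbf b_k.\tag{1}$$
It is thus additive, with $d(d+3)/2$ sums. Its error is $o((\log n)^{1+\delta}/n)$ for every $\delta>0$ as $n\to\infty$.

The definition of asymptotic losslessness in [17] asks that the error vanish as the *aggregated* cell grows. Theorem 5.1 shows that no additive scheme with a continuous decoder can guarantee this when the growth is in $K$.

## III. LOGISTIC REGRESSION ANALYSIS

In this section and the next, $c$ and $C$ denote positive constants depending only on $d,\kappa,B$. The score and information are
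$$l'(\boldsymbol\beta)=\sum_{k,j}[y_{kj}-\mu(\boldsymbol\beta^T\mathbf x_{kj})]\mathbf x_{kj},\qquad \mathcal I(\boldsymbol\beta)=\sum_{k,j}\dot\mu(\boldsymbol\beta^T\mathbf x_{kj})\mathbf x_{kj}\mathbf x_{kj}^T.$$
The map $\mathcal I$ is $N$-Lipschitz, and $\mathcal I(\boldsymbol\beta)\succeq c_0NI$ for $\|\boldsymbol\beta\|\le B+1$, where $c_0=\kappa\dot\mu(B+1)$. Also $E\|l'(\boldsymbol\beta_0)\|^2\le N$, and Hoeffding's inequality gives
$$P(\|l'(\boldsymbol\beta_0)\|\ge tN)\le2de^{-2Nt^2/d}.\tag{2}$$

If $\|l'(\boldsymbol\beta_0)\|<c_0N/2$, the log-likelihood is smaller on the unit sphere about $\boldsymbol\beta_0$ than at its center. The MLE then exists, and
$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|\le\|l'(\boldsymbol\beta_0)\|/(c_0N).\tag{3}$$
In particular, $\hat{\boldsymbol\beta}\to\boldsymbol\beta_0$ almost surely as $K\to\infty$ with $n$ fixed.

## IV. COMPRESSION WITH EXPONENTIALLY SMALL BIAS

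We keep formula (1) and change the pair $(A_k,\mathbf b_k)$. As in [17], we linearize the score of each base cell. We then estimate the remainder almost without bias, using a series with a number of terms proportional to $n$.

### A. Compression and aggregation scheme

Fix a base cell and drop the index $k$. Let $\Theta$ be a closed convex subset of the ball $\|\boldsymbol\beta\|\le B$. In the basic scheme it is the whole ball. We assume that $n$ exceeds a constant $n_0(d,\kappa,B)$.

*Blocks.* After any $\kappa n/2$ or fewer tuples are removed, (A2) shows that for every unit vector $\mathbf u$ some remaining tuple has $(\mathbf u^T\mathbf x)^2\ge\kappa/2$. We can therefore greedily choose $F=\lfloor\kappa n/(2d)\rfloor$ disjoint groups of $d$ tuples, each with determinant at least $(\kappa/2)^{d/2}$ in absolute value. Each group has $\sum\mathbf x\mathbf x^T\succeq cI$.

Form disjoint blocks $G_0,G_1,G_2$ of $\lfloor F/4\rfloor$ groups each, and $G_3,\dots,G_T$ of $s$ groups each, where $T=\lfloor c_2n\rfloor$. The constants $s$ and $c_2$ are fixed in Lemma 4.1. Put
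$$M_i(\boldsymbol\beta)=\frac1{|G_i|}\sum_{j\in G_i}\mu(\boldsymbol\beta^T\mathbf x_j)\mathbf x_j,\qquad\hat M_i=\frac1{|G_i|}\sum_{j\in G_i}y_j\mathbf x_j.$$

*Linearization.* Let $\boldsymbol\beta^*$ maximize the likelihood of $G_0$ over $\Theta$. With $M(\boldsymbol\beta)=\sum_{j\le n}\mu(\boldsymbol\beta^T\mathbf x_j)\mathbf x_j$, define
$$A=M'(\boldsymbol\beta^*),\qquad R(\mathbf u)=M(\boldsymbol\beta^*+\mathbf u)-M(\boldsymbol\beta^*)-A\mathbf u.$$
For $i\ge1$, define
$$v_i(\mathbf u)=M_i'(\boldsymbol\beta^*)^{-1}[M_i(\boldsymbol\beta^*+\mathbf u)-M_i(\boldsymbol\beta^*)],\qquad\hat v_i=M_i'(\boldsymbol\beta^*)^{-1}[\hat M_i-M_i(\boldsymbol\beta^*)].$$
Given $G_0$, the $\hat v_i$ are independent, with means $v_i(\mathbf u_0)$, where $\mathbf u_0=\boldsymbol\beta_0-\boldsymbol\beta^*$.

*Expansion of the remainder.* Give power series $f=\sum f_\alpha\mathbf u^\alpha$ the submultiplicative norm $\|f\|=\sum|f_\alpha|\rho^{|\alpha|}$. We have $|\mu(z)|\le1$ for $|\operatorname{Im}z|\le1$. By Cauchy's estimates, for a small constant $\rho$ the coordinates of $R$ have norm at most $Cn$, and
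$$v_{i,a}=u_a+h_{i,a},\qquad\|h_{i,a}\|\le C\rho^2\le\rho/2.$$
Both $R$ and $h_{i,a}$ vanish to second order at $0$.

Assigning each nonconstant monomial to its first variable gives linear operators $D_a$ with $f=f(0)+\sum_au_aD_af$ and $\sum_a\|D_af\|\le\|f\|/\rho$. The operator $\mathcal H_if=\sum_ah_{i,a}D_af$ has norm at most $1/2$ and raises the order of vanishing. Hence $D_{i,a}=D_a(I+\mathcal H_i)^{-1}$ satisfies
$$f=f(0)+\sum_av_{i,a}D_{i,a}f,\qquad\sum_a\|D_{i,a}f\|\le\Gamma\|f\|,\qquad\Gamma=2/\rho.$$

Apply this to $R$ for $i=1,\dots,T$ in turn. For $\|\mathbf u\|\le\rho$ we get
$$\Big\|R(\mathbf u)-\sum_{j=2}^{T-1}\sum_{a_1,\dots,a_j}\mathbf t_{a_1\dots a_j}\prod_{i\le j}v_{i,a_i}(\mathbf u)\Big\|\le Cn\prod_{i\le T}\Gamma\|v_i(\mathbf u)\|,\tag{4}$$
where $\mathbf t_{a_1\dots a_j}=(D_{j,a_j}\cdots D_{1,a_1}R)(0)$. The coefficients of order $j$ have total norm at most $Cn\Gamma^j$, and those of orders $0$ and $1$ vanish.

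Let $\hat R$ be the double sum in (4) with $\hat v_i$ in place of $v_i(\mathbf u)$. The cell stores $A$ and
$$\mathbf b=\sum_{j\le n}y_j\mathbf x_j-M(\boldsymbol\beta^*)+A\boldsymbol\beta^*-\hat R.$$
By construction, $\mathbf b-A\boldsymbol\beta_0$ is the score of the cell at $\boldsymbol\beta_0$ plus the error $\mathbf z=R(\mathbf u_0)-\hat R$.

### B. Accuracy of the scheme

**Lemma 4.1:** If $\boldsymbol\beta_0\in\Theta$, then $E\|\mathbf z\|^2\le C$ and $\|E\mathbf z\|\le Ce^{-cn}$. For every $a>0$ there is $\xi>0$ such that $\|E\mathbf z\|\le Ce^{-an}$ if also $\operatorname{diam}\Theta\le\xi$.

*Proof:* Strong concavity and Hoeffding's inequality give $P(\|\mathbf u_0\|>t)\le2de^{-cnt^2}$. Write $E^*$ for expectation given $G_0$. For some constant $C_1\ge1$,
$$\|v_i(\mathbf u_0)\|\le C_1\|\mathbf u_0\|,\qquad\|\hat v_i\|\le C_1,\qquad(E^*\|\hat v_i\|^2)^{1/2}\le C_1(\|\mathbf u_0\|+|G_i|^{-1/2}).$$
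The event $\mathcal E=\{C_1\Gamma\|\mathbf u_0\|\le1/4\}$ fails with probability at most $2de^{-c_1n}$, for a constant $c_1>0$. Choose $s\ge(4C_1\Gamma)^2$. Then choose $c_2$ so that $sT\le F/4$ and $(2C_1\Gamma)^T\le e^{c_1n/4}$.

On $\mathcal E$, independence and (4) give
$$\|E^*\mathbf z\|\le Cn(C_1\Gamma\|\mathbf u_0\|)^T\le Cn4^{-T}.\tag{5}$$
On this event we also have $\Gamma(E^*\|\hat v_i\|^2)^{1/2}\le1/2$ for $i\ge3$, and $\|R(\mathbf u_0)\|\le Cn\|\mathbf u_0\|^2$. Summing a geometric series yields
$$(E^*\|\mathbf z\|^2)^{1/2}\le Cn(\|\mathbf u_0\|+n^{-1/2})^2.$$
Off $\mathcal E$, we have $\|\mathbf z\|\le Cne^{c_1n/4}$. Taking expectations and using $E\|\mathbf u_0\|^4\le C/n^2$ proves the first two claims.

If $\xi$ is small, $\mathcal E$ always holds, and the first inequality in (5) gives the last claim. ■

**Theorem 4.1:** For $n\ge n_0$, every $K$ and every admissible instance, the basic scheme satisfies
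$$E\min\{1,\|\tilde{\boldsymbol\beta}-\hat{\boldsymbol\beta}\|\}\le C\Big(\frac1{n\sqrt K}+e^{-cn}\Big),\tag{6}$$
where the minimum is $1$ if the MLE does not exist. For fixed $n$, $\limsup_{K\to\infty}\|\tilde{\boldsymbol\beta}-\hat{\boldsymbol\beta}\|\le Ce^{-cn}$ almost surely.

Moreover, for every $a>0$, an additive scheme with $m(a,d,\kappa,B)$ sums satisfies (6) with $a$ in place of $c$ and with $C$ depending also on $a$.

*Proof:* We compare the two estimates through the score at $\boldsymbol\beta_0$. Put $\bar A=\sum_kA_k\succeq c_0NI$. Then
$$\tilde{\boldsymbol\beta}-\boldsymbol\beta_0=\bar A^{-1}\Big(l'(\boldsymbol\beta_0)+\sum_k\mathbf z_k\Big).\tag{7}$$
The almost sure bound follows from Lemma 4.1 and Kolmogorov's strong law.

Outside an event of probability $Ce^{-cN}$, (3) holds and $\hat{\boldsymbol\beta}-\boldsymbol\beta_0=\bar{\mathcal I}^{-1}l'(\boldsymbol\beta_0)$. Here $\bar{\mathcal I}\succeq c_0NI$ is the average of $\mathcal I$ on the segment from $\boldsymbol\beta_0$ to $\hat{\boldsymbol\beta}$. Bounding $\bar A-\bar{\mathcal I}$ by the Lipschitz property gives
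$$\|\tilde{\boldsymbol\beta}-\hat{\boldsymbol\beta}\|\le\frac C{N^2}\Big(n\sum_k\|\mathbf u_{0k}\|+\|l'(\boldsymbol\beta_0)\|\Big)\|l'(\boldsymbol\beta_0)\|+\frac CN\Big\|\sum_k\mathbf z_k\Big\|.$$
The Cauchy–Schwarz inequality and Lemma 4.1 now give (6).

For the last claim, take $\xi$ from Lemma 4.1 and a finite $\xi/4$-net of the parameter ball. For each net point, let $\Theta$ be the part of the ball within $\xi/2$ of it, and store the corresponding pair in addition to the basic pair. The decoder finds the net point nearest to the basic estimate and applies (1) to that point's pair.

The selected set contains $\boldsymbol\beta_0$ whenever the basic estimate is within $\xi/8$ of $\boldsymbol\beta_0$. By (7) and Chebyshev's inequality, this fails with probability $O(1/N)$ once $n$ is large in terms of $a$. For smaller $n$ the claim is trivial. Apply the preceding argument to each of the boundedly many sets that contain $\boldsymbol\beta_0$, and add the bounds. ■

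## V. LIMITS OF COMPRESSIBILITY

In this section $n\ge d$, $B\ge2$ and $\kappa\le1/(4d)$. Constants are absolute, except in Theorem 5.3.

We use cells like those of Example 1. For $x\in[1/2,1]$, a base cell of **type $x$** contains $\lfloor n/d\rfloor$ copies of each coordinate vector $\mathbf e_2,\dots,\mathbf e_d$. Its other $n_1$ covariates equal $x\mathbf e_1$. The true parameter is $\beta\mathbf e_1$ with $\beta\in[0,2]$. Every instance made of such cells is admissible.

For any map $\phi$ from base cells to $\mathbb R^r$, the expected summary of a cell of type $x$ has the form
$$\Phi_x(\beta)=(1+e^{\beta x})^{-n_1}\sum_{\ell=0}^np_{x,\ell}\,e^{\ell\beta x},\tag{8}$$
where $p_{x,\ell}\in\mathbb R^r$ and $p_{x,\ell}=0$ for $\ell>n_1$. We will show that a small change in $\beta$ can be hidden by a change in the frequencies of the types.

### A. An inequality for exponential sums

The first lemma controls a space of polynomials near a typical point.

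**Lemma 5.1:** Let $\Lambda$ be a $q$-dimensional space of complex polynomials of degree at most $D$, where $q,D\ge1$. Put $S=q^2D$, and let $\rho,\eta\in(0,1)$. For all $b\in[0,1]$ outside a set of measure at most $\eta$, every $f\in\Lambda$ satisfies
$$\max_{|z-b|\le\rho}|f(z)|\le(CS^2/\eta)^q\,e^{CS\sqrt\rho/\eta}\max_{k<q}|f^{(k)}(b)|.$$

*Proof:* We factor the differential equation of $\Lambda$ and integrate it along a path.

Take a basis $f_1,\dots,f_q$, with Wronskians $W_k=W(f_1,\dots,f_k)$ and $W_0=1$. The nonzero polynomial $W_1\cdots W_q$ has at most $S$ zeros $\zeta$, counted with multiplicity. Put $\psi(z)=\sum_\zeta|z-\zeta|^{-1}$.

For $f\in\Lambda$ let $y_k=W(f_1,\dots,f_k,f)/W_k$, so that $y_0=f$ and $y_q=0$. Then
$$y_{k+1}=y_k'-a_ky_k,\qquad a_k=W_{k+1}'/W_{k+1}-W_k'/W_k.$$
Indeed, both sides are monic differential operators of order $k+1$ in $f$ that annihilate $f_1,\dots,f_{k+1}$. Since $|a_k|\le\psi$, Gronwall's inequality shows that $\max_k|y_k|$ grows along a path by at most the factor $\exp\int(1+\psi)|dz|$.

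Let the path go from $b$ to $b+2i\rho$ and then around the square with vertices $b\pm2\rho$ and $b\pm2i\rho$. Each of its five segments is vertical or diagonal and has height $2\rho$. Since $|w|^{-1}\le|\operatorname{Re}w|^{-1/2}|\operatorname{Im}w|^{-1/2}$, the average of $\int\psi|dz|$ over $b\in[0,1]$ is at most $CS\sqrt\rho$. Outside a set of measure $\eta$, we therefore have both $\int\psi|dz|\le CS\sqrt\rho/\eta$ and $|b-\zeta|\ge\eta/(4S)$ for all $\zeta$.

It remains to bound $y_k(b)$ for $k<q$. This value is unchanged if $f$ is replaced by its Taylor polynomial of degree $q-1$ at $b$. On the disc of radius $h=\eta/(8S)$ about $b$, we have $|a_k|\le S/h$. Apply the operators $\partial-a_k$ in turn, shrinking the radius by $h/q$ each time. By Cauchy's estimate, each multiplies the maximum by at most $(q+S)/h\le16S^2/\eta$.

This gives the required bound on the square. The maximum principle gives it on the disc of radius $\rho$, which lies inside. ■

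For $r\ge1$ and a large absolute integer $C_0$, set
$$L=C_0r^3n,\qquad Q=2^{12r}n^2,\qquad X=\{\tfrac12+\tfrac j{2Q}:1\le j\le Q\}.$$
The next lemma is the main step. It says that for some $\beta$, no linear combination of the stored quantities yields a nearly unbiased, nontrivial estimating equation for all types at once.

**Lemma 5.2:** For arbitrary vectors $p_{x,\ell}\in\mathbb R^r$, with $x\in X$ and $0\le\ell\le n$, there is $\beta\in[0,1]$ for which no $\lambda\in\mathbb R^r$ satisfies
$$\Big|\sum_{\ell=0}^n\lambda^Tp_{x,\ell}\,e^{\ell\beta x}\Big|<e^{-L}\max_\ell|\lambda^Tp_{x,\ell}|\quad\text{for all }x\in X.\tag{9}$$

*Proof:* Suppose that every $\beta$ has a solution $\lambda_\beta$, and put $\epsilon=e^{-L}$. We first replace $\lambda_\beta$ by a polynomial in $\beta$. We then pass to a small disc, and finally estimate one Wronskian from below and from above.

*Step 1: a polynomial solution for many pairs $(\beta,x)$.* Let $\exp_L$ be the Taylor polynomial of $\exp$ of degree $L$. For $C_0\ge100$, it is within $\epsilon/(n+1)$ of $e^z$ on $|z|\le2n$. Put $P_x(\beta)=\sum_\ell p_{x,\ell}\exp_L(\ell\beta x)$. Then $|\lambda_\beta^TP_x(\beta)|<2\epsilon\max_\ell|\lambda_\beta^Tp_{x,\ell}|$.

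A *test* is a uniformly random pair $(x,\xi)\in X\times\{\pm1\}^{n+1}$. A vector $\lambda$ *passes* it at $\beta$ if it has positive inner product with both constraint vectors
$$2\epsilon\sum_\ell\xi_\ell p_{x,\ell}\pm P_x(\beta).$$
For real numbers $c_\ell$, we have $\sum\xi_\ell c_\ell\ge\max|c_\ell|$ with probability at least $1/4$. Hence $\lambda_\beta$ passes $r+1$ independent tests with probability at least $4^{-r-1}$.

When it does, consider the shortest vector whose inner product with all $2r+2$ constraint vectors is at least $1$. It lies in the span of the active constraints. It therefore equals $H^T(HH^T)^{-1}\mathbf 1$, where the rows of $H$ are at most $r$ linearly independent constraint vectors. Its positive multiple
$$H^T\operatorname{adj}(HH^T)\mathbf 1\tag{10}$$
passes all the tests, and at least one test contributes no row to $H$.

By symmetry, with probability at least $4^{-r-1}/(r+1)$, the last test is passed by a vector (10) built from the first $r$ tests. There are at most $4^r$ choices of rows. Average over $\beta$, and fix the first $r$ tests and the choice of rows. We obtain a polynomial map $\lambda(\beta)$, of degree at most $2rL$, that passes a random test at a uniform $\beta$ with probability at least $\delta=2^{-7r}$.

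Put $c_{x,\ell}(\beta)=\lambda(\beta)^Tp_{x,\ell}$ and $g_x(\beta)=\lambda(\beta)^TP_x(\beta)$. For at least a fraction $\delta$ of the pairs $(\beta,x)$,
$$|g_x(\beta)|<4n\epsilon\max_\ell|c_{x,\ell}(\beta)|.\tag{11}$$
All the $c_{x,\ell}$ lie in the complex span $\Lambda$ of the coordinates of $\lambda(\cdot)$. Its dimension $q$ is between $1$ and $r$.

*Step 2: a small disc.* Put $t=r+\log C_0$ and $\rho=(\delta/(C_0r^6))^2$. Note that $\log(1/\rho)=O(t)$, independently of $n$.

Apply Lemma 5.1 with $\eta=\delta/4$ to $\Lambda$ and to the span of each nonzero $g_x$. In each case $S\le3C_0r^6n$, so the factor in that lemma is at most a number $\Gamma$ with $\log\Gamma=O(rnt)$. By Fubini's theorem there are $b\in[0,1]$ and $X'\subset X$, with $|X'|\ge\delta Q/2$, such that (11) and both growth bounds hold at $b$ for all $x\in X'$.

Thus $\|f\|=\max_{k<q}|f^{(k)}(b)|$ is a norm on $\Lambda$, and $|f|\le\Gamma\|f\|$ on the disc $|z-b|\le\rho$. For $x\in X'$, put $\gamma_x=\max_\ell\|c_{x,\ell}\|$, which is positive by (11). Replacing $\exp_L$ by $\exp$ in $g_x$ gives
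$$|F_x(z)|\le5n\Gamma\epsilon\ \text{ on the disc, where }\ F_x(z)=\gamma_x^{-1}\sum_{\ell=0}^nc_{x,\ell}(z)e^{\ell xz}.\tag{12}$$

*Step 3: the Wronskian is not small.* Choose a basis $f_0,\dots,f_{q-1}$ of $\Lambda$ with $f_i(z)=(z-b)^i/i!+O((z-b)^q)$. Let $W(x)$ be the Wronskian at $z=b$ of the $M=q(2n+1)$ functions
$$e^{\ell xz}f_i(z),\qquad0\le\ell\le2n,\quad0\le i<q.\tag{13}$$
Removing the factor $e^{\ell xb}\ge1$ from each function leaves a polynomial $V(x)$ with $|V(x)|\le|W(x)|$ on $X$.

Expand each $f_i$ in powers of $w=z-b$. The Wronskian at $0$ of functions $e^{\ell xw}w^{k_{\ell,i}}$ is homogeneous in $x$ of degree $\binom M2-\sum k_{\ell,i}$. The leading term of $V$ therefore comes only from $k_{\ell,i}=i$. It is the confluent Vandermonde determinant
$$\pm\prod_{\ell<\ell'}\big((\ell'-\ell)x\big)^{q^2}.$$
So $V$ has degree $\nu=q^2\binom{2n+1}2\le3r^2n^2$. Its leading coefficient has modulus $\prod_{j\le2n}(j!)^{q^2}\ge(n/e)^\nu$, by $j!\ge(j/e)^j$ and convexity.

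Since $|X'|\ge\delta Q/2\ge\nu+1$, we can choose $\nu+1$ points of $X'$ with gaps at least $h=\delta/(16\nu)$. By Lagrange interpolation, the leading coefficient is at most $2^\nu(\nu!\,h^\nu)^{-1}\max_{X'}|V|$. Hence some $x\in X'$ has
$$|W(x)|\ge(\delta n/300)^\nu.\tag{14}$$

*Step 4: the Wronskian is small.* For this $x$, let $\mathbf T$ be the $M\times M$ matrix whose column for a function $f$ in (13) is $(\rho^kf^{(k)}(b)/k!)_{k<M}$. By Cauchy's estimates, its singular values are at most $\Gamma'=5nM\Gamma e^{4n}$.

We claim that the single relation (12) forces $n+1$ of them to be at most $\Gamma'\epsilon$. For $a\in\mathbb C^{n+1}$, multiply out $\sum_{j=0}^na_je^{jxz}F_x(z)$, and let $\omega(a)$ be its vector of coefficients with respect to (13). By (12),
$$\|\mathbf T\omega(a)\|_2\le5n\sqrt M\,\Gamma e^{2n}\epsilon\,\|a\|_1.$$

For some $i$, the polynomial $u(s)=\gamma_x^{-1}\sum_\ell c_{x,\ell}^{(i)}(b)s^\ell$ has a coefficient of modulus $1$. The coefficients of $u(s)\sum_ja_js^j$ are among the entries of $\omega(a)$. The Mahler measure is multiplicative and is at most the $\ell_2$ norm of the coefficients. In degree at most $n$, it is at least $2^{-n}$ times their $\ell_1$ norm. Hence $\|\omega(a)\|_2\ge4^{-n}\|a\|_1$, and the claim follows from the min–max principle.

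Consequently $|\det\mathbf T|\le\Gamma'^M\epsilon^{n+1}$. Using $k!\le M^k$ and $M\le3rn$, we get
$$|W(x)|\le\Gamma'^M\epsilon^{n+1}(3rn/\rho)^{\binom M2},\qquad\binom M2=\nu+(2n+1)\binom q2.\tag{15}$$

Compare (14) and (15). The factors $n^\nu$ cancel, and every remaining factor other than $\epsilon^{n+1}$ has logarithm $O(r^2n^2t)$. Thus $(n+1)L\le Cr^2n^2t$, which gives $C_0r\le C(r+\log C_0)$ with $C$ independent of $C_0$. This is false for large $C_0$. ■

### B. Additive schemes

**Lemma 5.3:** Let $\phi$ take values in $\mathbb R^r$ and have first coordinate $1$. Let $0<\theta\le1$ and $0<\eta\le\theta e^{-2L}$. There are $\beta\in[0,1]$ and probability vectors $w,w'$ on $X$ such that $|w_x'-w_x|\le\theta w_x$ for all $x$ and
$$\sum_xw_x\Phi_x(\beta+\eta)=\sum_xw_x'\Phi_x(\beta).\tag{16}$$

*Proof:* Take $\beta$ from Lemma 5.2, applied to the vectors in (8). Suppose that $0$ is outside the convex hull of the vectors $\Phi_x(\beta+\eta)-(1\pm\theta)\Phi_x(\beta)$. A separating $\lambda$ then satisfies, for all $x$,
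$$\theta|\lambda^T\Phi_x(\beta)|<\lambda^T[\Phi_x(\beta+\eta)-\Phi_x(\beta)]\le\eta n(n+1)\max_\ell|\lambda^Tp_{x,\ell}|.$$
Here we used that $e^{\ell s}/(1+e^s)^{n_1}$ is $n$-Lipschitz for $\ell\le n_1$. Since $(1+e^{\beta x})^{n_1}\le4^n$, this implies (9), a contradiction.

So $0$ is a convex combination of these vectors, with weights $\alpha_x^\pm$. Put $w_x=\alpha_x^++\alpha_x^-$ and $w_x'=(1+\theta)\alpha_x^++(1-\theta)\alpha_x^-$. Then (16) holds, and its first coordinate gives $\sum w_x'=1$. ■

**Theorem 5.1:** For every additive scheme with $m$ sums and a continuous decoder, there is an admissible sequence of base cells of size $n$ such that, almost surely,
$$\lim_{K\to\infty}\|\tilde{\boldsymbol\beta}-\hat{\boldsymbol\beta}\|\ge\exp(-Cm^3n).$$

*Proof:* Add a constant coordinate to $\phi$, and apply Lemma 5.3 with $r=m+1$, $\theta=1$ and $\eta=e^{-2L}$. Take one sequence with limiting type frequencies $w$ and parameter $\beta+\eta$, and another with $w'$ and $\beta$.

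By the strong law, (16) and continuity, $\tilde{\boldsymbol\beta}$ has the same limit for both sequences. The two MLEs converge to points at distance $\eta$. One of the limiting errors is therefore at least $\eta/2$. ■

Together with Theorem 4.1, this shows that the best worst-case limiting error in this class is $e^{-\Theta(n)}$, for every fixed $m\ge d(d+3)/2$.

### C. Path-independent schemes

An arbitrary decoder can use more than the mean of the summary, so we must now match distributions. Theorem 7.1 of [2] states that a sum of independent indicators with variance $\sigma^2$ is within $C/\sigma$, in total variation, of a normal variable with the same mean and variance rounded to the nearest integer. Comparing two normal laws then gives, for binomial variables $Y,Y'$ with variances $\sigma^2,\sigma'^2$ and an integer $j$,
$$d_{TV}(Y+j,Y')\le C\Big(\frac{1+|EY+j-EY'|}\sigma+\frac{|\sigma^2-\sigma'^2|}{\sigma^2}\Big).\tag{17}$$

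**Lemma 5.4:** Let $Z\sim\mathrm{Mult}(k,\pi)$ and $Z'\sim\mathrm{Mult}(k',\pi')$, with all category probabilities at least $1/U$, where $U\ge2$. Let $\Delta$ be an integer vector with sum $k'-k$. Suppose that, for some $\tau\in(0,1)$,
$$k\ge\tau^{-2},\quad|k'-k|\le\tau k,\quad\|\pi'-\pi\|_\infty\le\tau,\quad\|k'\pi'-k\pi-\Delta\|_\infty\le\tau\sqrt k.$$
Then $d_{TV}(Z+\Delta,Z')\le U^C\tau$.

*Proof:* We couple the coordinates in order. There are at most $U$ of them, and the last is forced by the totals.

Suppose that $Z_i'=Z_i+\Delta_i$ for $i<j$. Put $s=\sum_{i\ge j}\pi_i$ and $a=\pi_j/s$, and define $s',a'$ likewise. Then $a,a'\in[1/U,1-1/U]$ and $|a-a'|\le U^C\tau$. Conditionally, $Z_j$ and $Z_j'$ are binomial with success probabilities $a$ and $a'$. Their numbers of trials are
$$ks+\xi\quad\text{and}\quad k's'+\xi+O(U\tau\sqrt k),$$
where $\xi=\sum_{i<j}(k\pi_i-Z_i)$ has $E\xi^2\le k$.

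Except with probability $4U^2/k$, we have $|\xi|\le k/(2U)$. In that case $\sigma^2\ge k/(4U^2)$ and $|\sigma^2-\sigma'^2|\le U^C\tau k$. The means of $Z_j+\Delta_j$ and $Z_j'$ differ by $\xi(a-a')+O(U\tau\sqrt k)$. By (17), the coupling first fails at step $j$ with probability at most $U^C\tau$. Summing over $j$ finishes the proof. ■

**Theorem 5.2:** There is an absolute constant $C$ with the following property. Let $m\ge1$ be an integer, $0<\epsilon\le\exp(-Cm^3n)$ and $K\ge1/\epsilon$. For every path-independent scheme with at most $m\log_2(1/\epsilon)$ bits, some admissible instance with $K$ base cells has
$$P(\|\tilde{\boldsymbol\beta}-\boldsymbol\beta_0\|>\epsilon)\ge2/5.$$

*Proof:* We show that a short summary is insensitive to changes in all but $O(m)$ linear directions. We then apply Lemma 5.3 to those directions.

Put $r=9m+2$ and $h=\lfloor\epsilon^{-1/8}\rfloor$, so that $|\mathcal M|\le h^{9m}$. A base cell with type in $X$ has one of $J=Q2^n$ contents $(x,\mathbf y)$. Its label distribution $\pi_x(\beta)$ has entries at least $1/U$, where $U=9^n$. By taking $C$ large, we may assume that $h$ exceeds $e^{2L}$ and any fixed power of $JU$. The summary of an aggregated cell is a function $\sigma(z)$ of the vector $z\in\mathbb N^J$ that counts its base cells by content.

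*Step 1: changes that the summary cannot detect.* A *move* is a difference $u-v$, where $u,v\in\{1,\dots,h\}^J$ have the same sum and $\sigma(u)=\sigma(v)$. By associativity and commutativity, adding a move to $z$ preserves $\sigma(z)$ if all entries of $z$ exceed $h$.

Let $\mathcal V$ be the real span of the moves, and let $k$ be its codimension. Some coordinate subspace of dimension $k$ meets $\mathcal V$ only in $0$. Varying these coordinates over $\{1,\dots,h\}$, with the others equal to $1$, gives $h^k$ vectors with distinct pairs (summary, sum). Thus $h^k\le Jh|\mathcal M|$, and $k\le r$. It follows that $\mathcal V$ is the kernel of a linear map $\Pi:\mathbb R^J\to\mathbb R^r$ whose first coordinate is the sum.

Fix a basis of $\mathcal V$ consisting of moves, and let $\Delta^*$ be any integer combination of it. Then
$$\sigma(z+\Delta^*)=\sigma(z)\quad\text{if all entries of }z\text{ and }z+\Delta^*\text{ are at least }h^2.\tag{18}$$
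To see this, apply the moves one at a time, keeping each coefficient within $1$ of its value at a point traveling along the segment from $z$ to $z+\Delta^*$. The path stays within $Jh$ of the segment in each coordinate, so its entries always exceed $h$.

*Step 2: two instances.* Apply Lemma 5.3 with $\phi(x,\mathbf y)$ equal to the corresponding column of $\Pi$, $\theta=1/h$ and $\eta=h^{-7}$. Write $\pi_x=\pi_x(\beta+\eta)$ and $\pi_x'=\pi_x(\beta)$, so that $\|\pi_x-\pi_x'\|_\infty\le n\eta$. Put $K_0=K-2Qh^6>0$.

By (16), the vector $\Delta$ with blocks $\Delta_x=K_0(w_x'\pi_x'-w_x\pi_x)$ lies in $\mathcal V$. Rounding its coefficients in the basis of moves gives $\Delta^*$ with $\|\Delta^*-\Delta\|_\infty\le Jh$.

The first instance has parameter $\beta+\eta$ and $k_x$ cells of type $x$. Here the integers $k_x$ sum to $K$ and are within $1$ of $K_0w_x+2h^6$. The second instance has parameter $\beta$ and
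$$k_x'=k_x+\sum_{\mathbf y}\Delta^*_{x,\mathbf y}$$
cells of type $x$. These numbers also sum to $K$, because moves have sum zero. We have $k_x\ge h^6$ and
$$|k_x'-k_x|\le K_0w_x/h+J^2h\le2k_x/h,$$
$$\|k_x'\pi_x'-k_x\pi_x-\Delta_x^*\|_\infty\le3h^6n\eta+2J^2h\le h^2.$$

*Step 3: coupling.* Lemma 5.4 applies to each type with $\tau=2/h$. The count vectors $Z,Z'$ of the two instances can therefore be coupled so that $Z'=Z+\Delta^*$, except with probability $2QU^C/h$.

Each entry of $Z$ and $Z'$ is binomial with mean at least $h^5$. By Chebyshev's inequality, all entries are at least $h^2$, except with probability $8J/h^5$. By (18), the two summaries, and hence the two outputs, agree with probability at least $4/5$.

The parameters differ by $\eta>2\epsilon$. The two error probabilities therefore sum to at least $4/5$. ■

### D. The number of cells that can be aggregated

**Theorem 5.3:** Fix $d$, $B\ge2$ and $0<\kappa\le1/(4d)$. For a sequence of pairs $(n,K)$ with $n\ge d$ and $N\to\infty$, the following are equivalent.

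1. $\log K=O(n)$.
2. Some path-independent schemes with $O(\log N)$ bits have $\sqrt N\|\tilde{\boldsymbol\beta}-\hat{\boldsymbol\beta}\|\to0$ in probability, uniformly over admissible instances.
3. For some $\gamma>0$, some path-independent schemes with $O(\log N)$ bits have $P(\|\tilde{\boldsymbol\beta}-\hat{\boldsymbol\beta}\|\le N^{-\gamma})\ge2/3$ on all admissible instances, for all large $N$.

If $\log K/n\to\infty$, path-independent schemes with the accuracy in statement 3 need $\Omega\big((\log N/n)^{1/3}\log N\big)$ bits.

*Proof:* Under statement 1, $n\to\infty$ and $\sqrt Ne^{-an}\to0$ for some $a$. The last scheme of Theorem 4.1 then has the accuracy in statement 2.

To make its summaries finite, clip each entry stored by a base cell to $[-N^2,N^2]$ and round it to a multiple of $1/N$. Consider the pairs whose set $\Theta$ contains $\boldsymbol\beta_0$. With probability tending to one, only these are used. They satisfy $\|A_k\|\le n$ and $E\|\mathbf b_k\|^2=O(n^2)$, so the probability that any of them is clipped is $O(N^{-2})$. Rounding changes their estimates by $O_P(1/N)$. Adding the numerators modulo $4N^4$ is path-independent and uses $O(\log N)$ bits. This proves statement 2, which implies statement 3.

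Now let $\log K/n\to\infty$, and assume without loss of generality that $\gamma<1/2$. By (2) and (3), the accuracy in statement 3 gives
$$P(\|\tilde{\boldsymbol\beta}-\boldsymbol\beta_0\|>2N^{-\gamma})\le1/3+o(1).$$
Theorem 5.2, with $\epsilon=2N^{-\gamma}$ and $m=\lfloor(\log(1/\epsilon)/(Cn))^{1/3}\rfloor$, gives the stated space bound. Applying it along a subsequence shows that statement 3 implies statement 1. ■

## VI. DISCUSSION OF RELATED WORK

*Aggregation methods.* Lin and Xi [12] extended (1) to general estimating equations and allowed $K$ to grow as a small power of $n$. Zhou et al. [19] obtain efficiency for generalized linear models when $K=o(n)$ in fixed dimension. Rosenblatt and Nadler [15] analyze the bias that limits averaging. Bias corrections [6], [18] and third-order expansions [13] reduce its leading term. The efficiency guarantees known to us for such fixed-size summaries allow $K$ to be at most polynomial in $n$. Theorem 5.3 allows exponentially many cells and shows that this is the limit for path-independent schemes.

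The polynomial statistics of Huggins, Adams and Broderick [7] apply to cells of any size, but their number grows with the required accuracy. Our results show that some growth is unavoidable when $n=o(\log N)$.

*Lower bounds.* Jenkinson Alvarez [8] shows that no continuous summary of fixed dimension supports exact regularized logistic regression, and notes that this gives no numerical error floor. The space bounds in [4], [14] concern approximation of the loss with adversarial labels. Barnes and Özgür [1] restrict the bits sent per observation, without requiring that messages be merged. Our bounds apply to approximate estimation under a correct, well-conditioned model, and they have the optimal order in $n$ in the exponent.

*Techniques.* Several ingredients are borrowed.

- Evaluating Taylor terms on independent subsamples is a known method of bias reduction; see Koltchinskii and Li [9].
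- Lemma 5.1 uses the classical Frobenius factorization, which Voorhoeve and van der Poorten [16] applied to count zeros.
- Step 1 of Lemma 5.2 is a sampling argument of the kind used by Clarkson [3]. Steps 3 and 4 follow the pattern of interpolation determinants in transcendence theory [10].
- The passage from path independence to linear statistics comes from Ganguly [5] and Li, Nguyen and Woodruff [11]. We adapt it to random data without deletions.

## VII. CONCLUSIONS

Under (A1) and (A2), the part of the compression error that survives aggregation can be reduced from order $1/n$ to $e^{-cn}$, with no change in storage or in the aggregation formula. A fixed number of continuously decoded sums can improve only the constant in the exponent. For path-independent summaries of $O(\log N)$ bits, base cells of size $\Omega(\log K)$ are necessary and sufficient to match the MLE to first order.

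We do not claim that the dependence $m^3$ is sharp, and the constants in Section IV have not been tuned for practical use. The lower bounds use covariates that differ between base cells. They do not cover a common covariate distribution, randomized schemes, or aggregation rules that depend on the order of the roll-ups.

## REFERENCES

[1] L. P. Barnes and A. Özgür. Minimax bounds for distributed logistic regression. arXiv:1910.01625, 2019.

[2] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

[3] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

[4] G. Dexter, P. Drineas, and R. Khanna. The space complexity of approximating logistic loss. In *Proc. NeurIPS*, 2024.

[5] S. Ganguly. Lower bounds on frequency estimation of data streams. In *Proc. Computer Science Symposium in Russia*, 2008.

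[6] J. Gu and S. Chen. Weighted distributed estimation under heterogeneity. arXiv:2209.06482, 2022.

[7] J. H. Huggins, R. P. Adams, and T. Broderick. PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. In *Proc. NeurIPS*, 2017.

[8] R. Jenkinson Alvarez. Prediction is not a sufficient memory state. arXiv:2610.13881, 2026.

[9] V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint, 2023.

[10] M. Laurent. Linear forms in two logarithms and interpolation determinants. *Acta Arithmetica*, 66:181–199, 1994.

[11] Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *Proc. STOC*, 2014.

[12] N. Lin and R. Xi. Aggregated estimating equation estimation. *Statistics and Its Interface*, 4:73–83, 2011.

[13] L. Montagnani, A. C. C. Coolen, and M. A. Jonker. An accurate and single-communication federated inference algorithm. arXiv:2608.27063, 2026.

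[14] A. Munteanu, C. Schwiegelshohn, C. Sohler, and D. P. Woodruff. On coresets for logistic regression. In *Proc. NeurIPS*, 2018.

[15] J. D. Rosenblatt and B. Nadler. On the optimality of averaging in distributed statistical learning. *Information and Inference*, 5:379–404, 2016.

[16] M. Voorhoeve and A. J. van der Poorten. Wronskian determinants and the zeros of certain functions. *Indagationes Mathematicae*, 37:417–424, 1975.

[17] R. Xi, N. Lin, and Y. Chen. Compression and aggregation for logistic regression analysis in data cubes. *IEEE Transactions on Knowledge and Data Engineering*, 21:479–492, 2009.

[18] Y. Zhang, J. C. Duchi, and M. J. Wainwright. Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, 14:3321–3363, 2013.

[19] P. Zhou, Z. Yu, J. Ma, M. Tian, and Y. Fan. Communication-efficient distributed estimator for generalized linear models with a diverging number of covariates. arXiv:2001.06194, 2020.
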